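\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,float}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\JM}{\mathcal{J}^{\mathcal{M}}_{\mathcal{A}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Entropy Numbers of the Preconditioner\\ Determine the Optimal KKT Residual\\ of Preconditioned Proximal Point Methods}
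\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a maximal monotone inclusion, the Halpern-accelerated proximal point algorithm with a positive semidefinite preconditioner $\M$ attains the KKT residual $\|\M\|_2D/N$ after $N$ resolvent evaluations, where $D$ bounds the initial distance to a solution. We ask what can be gained from the other eigenvalues of $\M$, and answer the question for every $\M$ up to absolute constants. The best deterministic guarantee is obtained by replacing $\|\M\|_2$ with an entropy number of $\M$ of index proportional to $N$. Equivalently, if $\lambda_i$ are the positive eigenvalues of $\M$, the number of evaluations necessary and sufficient for residual $\epsilon$ has the order of
\[
1+\min_{\lambda>0}\Big\{\frac{\lambda D}{\epsilon}+\sum_{\lambda_i>\lambda}\log\frac{\lambda_i}{\lambda}\Big\}.
\]
In particular, the residual $\mathcal{O}(D\tr\M/N^2)$ is always attainable, and the optimal dimension-free rate for $\lambda_i=i^{-a}$ is $N^{-1-a}$. The upper bound combines matrix-valued anchoring with a regularized inscribed ellipsoid method. The lower bound is a resisting oracle that works in the eigenbasis of $\M$. As applications, we obtain KKT residual rates faster than $1/N$ from the subproblems of the preconditioned alternating direction method of multipliers (pADMM), and from proximal mappings in saddle-point problems, when the coupling matrix has decaying singular values.
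\end{abstract}

\section{Introduction}

Let $\A:\R^n\rightrightarrows\R^n$ be maximally monotone. We are interested in the inclusion
\begin{equation}\label{eq:problem}
0\in\A x,
\end{equation}
when $\A$ is accessed through the preconditioned resolvent $\JM:=(\M+\A)^{-1}\M$. Here $\M$ is a known symmetric positive semidefinite matrix. It is called \emph{admissible} for $\A$ if $\JM$ is single-valued with full domain \cite{BCLN}. One sweep of pADMM and one step of the primal--dual hybrid gradient method are evaluations of such a resolvent \cite{BCLN,SYZZ,YLHLT}. An evaluation $y=\JM x$ also produces the vector $v=\M(x-y)\in\A y$. Its norm bounds $\dist(0,\A y)$, which we call the KKT residual of $y$.

Yang, Lan, Hou, Liang and Toh \cite{YLHLT}, extending Sun et al.\ \cite{SYZZ}, analyze exact and inexact forms of the Halpern scheme
\begin{equation}\label{eq:halpern}
y^k=\JM x^k,\qquad x^{k+1}=\beta_kx^0+(1-\beta_k)\big[\rho y^k+(1-\rho)x^k\big],\qquad \beta_k=\frac1{k+r},
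\end{equation}
with $\rho\in(0,2]$ and $r\ge2$. Suppose that a solution lies within distance $D$ of $x^0$. For $\rho=r=2$, their seminorm estimate gives, after $N$ evaluations,
\begin{equation}\label{eq:known}
\dist(0,\A y^{N-1})\le\frac{\|\M\|_2D}{N}.
\end{equation}
Their theory is designed to let $\M$ be singular, yet \eqref{eq:known} is the same for $\M$ as for $\|\M\|_2I$. Small eigenvalues correspond to long proximal steps, so they should carry more information. This suggests the following question.
\begin{quote}
\emph{For a given preconditioner $\M$, what is the smallest KKT residual that $N$ evaluations of $\JM$ can guarantee?}
\end{quote}
Three lines of earlier work bear on it.

\textbf{Optimality of Halpern acceleration.} The sharp $1/N$ bound for $\M=I$ is due to Lieder \cite{Lieder} and Kim \cite{Kim}. Park and Ryu \cite{PR} proved that no deterministic method improves it in high dimension. Chen et al.\ \cite{CSYZZ} showed that the Halpern-accelerated linearized ADMM with $\rho=2$ has the exact minimax KKT residual among deterministic linear-span schemes built on that map. Neither lower bound describes the optimal rate for a general prescribed $\M$.

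\textbf{Cutting-plane methods.} Huang, Khachiyan and Sikorski \cite{HKS} used inscribed ellipsoids \cite{TKE} to find an $\epsilon$-fixed point of a nonexpansive map on $\R^n$ with $\mathcal{O}(n\log(1/\epsilon))$ evaluations. Soleymani, Farina and Jaillet \cite{SFJ} recently gave bounds of this type for variational inequalities with a resolvent oracle. Such bounds depend on the dimension and do not reflect eigenvalue decay. Related work interpolates between the ellipsoid and subgradient methods \cite{RN}, adapts the working dimension in convex minimization \cite{Gladin}, and treats saddle-point problems with one low-dimensional block \cite{FG}.

\textbf{Spectral information.} For symmetric positive definite linear systems, the conjugate gradient method pays only an additive cost for large outlying eigenvalues \cite{AL}. That argument uses polynomials in a fixed matrix. To our knowledge, no counterpart is known for the residual of \eqref{eq:problem}, where $\A$ is nonlinear and set-valued.

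Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $\M\ne0$, and put
\begin{equation}\label{eq:entropy}
e_t(\M):=\max_{1\le d\le m}\big(2^{-t}\lambda_1\cdots\lambda_d\big)^{1/d},\qquad t\ge0.
\end{equation}
Thus $e_0(\M)=\|\M\|_2$. For integer $t$, the least radius of $2^t$ balls that cover the image of the unit ball under $\M$ lies between $e_t(\M)$ and $6e_t(\M)$ \cite{GKS}. We therefore call $e_t(\M)$ the \emph{entropy numbers} of $\M$, although the proofs use only \eqref{eq:entropy}. Our contributions are the following.
\begin{itemize}
\item We show that the optimal worst-case KKT residual $\Res_N(\M,D)$ of deterministic methods satisfies
\[
\frac{e_{CN}(\M)\,D}{CN}\le\Res_N(\M,D)\le\frac{C\,e_{N/C}(\M)\,D}{N}
\]
with an absolute constant $C$ (Theorem \ref{thm:main}). This holds for every $\M$, $n$ and $N$, with no logarithmic gap.
\item We deduce the bound $\mathcal{O}(D\tr\M/N^2)$ and the sharp rate $N^{-1-a}$ for $\lambda_i=i^{-a}$. No strong monotonicity, smoothness or error bound is assumed. In contrast, the worst case of \eqref{eq:halpern} is at least of order $\|\M\|_2D/N$ for every spectrum (Example \ref{ex:halpern}).
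\item For ADMM and for bilinearly coupled saddle-point problems, we obtain the KKT residual $\mathcal{O}(N^{-1-a})$ from $N$ rounds of the usual subproblems when the singular values of the coupling matrix decay like $i^{-a}$.
\end{itemize}
These are statements about the number of exact resolvent evaluations. Between evaluations, our method solves two convex programs that do not involve $\A$. Its constants are large and have not been optimized.

Section \ref{sec:prelim} fixes the oracle model, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:analysis} proves the upper and lower bounds. Section \ref{sec:app} contains the applications, and Section \ref{sec:concl} closes the paper.

\section{Notation and preliminaries}\label{sec:prelim}

After a translation we assume that $x^0=0$. We write $\log^+:=\max\{\log,0\}$ and $\|u\|_P^2:=\ip{u}{Pu}$. Minima of diagonal matrices are taken entrywise.

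\medskip\noindent\textbf{Ellipsoids.} For $\Sigma\succ0$, let $E(c,\Sigma):=\{c+\Sigma^{1/2}\eta:\|\eta\|\le1\}$. This set lies in the half-space $\{\xi:\ip g\xi\le\delta\}$ if and only if $\ip gc+\|g\|_\Sigma\le\delta$. For $P,\Sigma\succ0$, the eigenvalues of $P\Sigma$ are denoted by $\mu_1(P\Sigma)\le\mu_2(P\Sigma)\le\cdots$. They are also the eigenvalues of $P^{1/2}\Sigma P^{1/2}$ and of $\Sigma^{1/2}P\Sigma^{1/2}$, so each is nondecreasing in both $P$ and $\Sigma$.

\medskip\noindent\textbf{Spectral sums.} For $\lambda>0$, let
\[
H_\M(\lambda):=\sum_{i=1}^m\log_2^+\frac{\lambda_i}{\lambda}=\max_{0\le d\le m}\sum_{i=1}^d\log_2\frac{\lambda_i}{\lambda}.
\]
The second expression and \eqref{eq:entropy} show that
\begin{equation}\label{eq:He}
H_\M(e_t(\M))=t,\qquad\text{and}\qquad H_\M(\lambda)\le t\iff e_t(\M)\le\lambda .
\end{equation}

\begin{definition}[Optimal residual]
Let $\mathfrak{A}(\M,D)$ be the class of maximally monotone operators on $\R^n$ for which $\M$ is admissible and which have a zero of norm at most $D$. A deterministic $N$-step method knows $\M$ and $D$, evaluates $\JM$ at no more than $N$ adaptively chosen points, and returns some $y\in\R^n$. We set
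\[
\Res_N(\M,D):=\inf_{\text{methods}}\ \sup_{\A\in\mathfrak A(\M,D)}\dist(0,\A y),
\]
where $\dist(0,\emptyset)=\infty$. No span condition is imposed on the queries or the output.
\end{definition}

Write $\M=U\Lambda U^*$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ and $U^*U=I$. Put $\Cc:=U\Lambda^{1/2}$, so that $\M=\Cc\Cc^*$. The next statement is the reduction of \cite{BCLN,SYZZ}, written in the eigenbasis of $\M$.

\begin{proposition}[Reduced reflection]\label{prop:reduce}
Let $\A\in\mathfrak A(\M,D)$. For $u\in\R^m$, define
\begin{equation}\label{eq:lift}
x:=U\Lambda^{-1/2}u,\qquad y:=\JM x,\qquad v:=\M(x-y),\qquad \F u:=2\Cc^*y-u .
\end{equation}
Then $v\in\A y$ and $\|v\|=\frac12\|u-\F u\|_\Lambda$. The map $\F$ is nonexpansive and has a fixed point $u^*$ with $\|u^*\|_{\Lambda^{-1}}\le D$.
\end{proposition}
\begin{proof}
The inclusion $v\in\A y$ is the definition of $\JM$. Since $\Cc^*x=u$, we have $\Cc^*y=\frac12(u+\F u)$ and $v=\frac12\Cc(u-\F u)$, which gives the formula for $\|v\|$. For two inputs $u,u'$, these identities yield
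\[
\|u-u'\|^2-\|\F u-\F u'\|^2=4\ip{v-v'}{y-y'}\ge0.
\]
Let $x^*$ be a zero with $\|x^*\|\le D$, and take $u=u^*:=\Cc^*x^*$. Then $\M x=\M x^*$, so $y=x^*$ and $\F u^*=u^*$. Finally, $\|u^*\|_{\Lambda^{-1}}=\|U^*x^*\|\le D$.
\end{proof}

A scalar example, of the kind used in \cite{LCYW}, shows that a better analysis of \eqref{eq:halpern} cannot exploit the spectrum.

\begin{example}\label{ex:halpern}
Let $\A x=\lambda_1(x-x^*)$, where $\M x^*=\lambda_1x^*$ and $\|x^*\|=D$. In \eqref{eq:halpern} we have $x^k-x^*=-\tau_kx^*$, with $\tau_0=1$ and $\tau_{k+1}=\beta_k+(1-\beta_k)(1-\rho/2)\tau_k\ge\beta_k$. Since $y^k-x^*=\frac12(x^k-x^*)$,
\[
\|\A y^k\|\ge\frac{\lambda_1D}{2(k+r-1)},
\]
whatever the other eigenvalues of $\M$ are.
\end{example}

\section{A matrix-anchored ellipsoid algorithm}\label{sec:alg}

The algorithm has two parameters, a spectral threshold $\lambda>0$ and a horizon $h\ge1$. In place of the scalar $\beta_k$, it uses the diagonal anchoring matrices
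\begin{equation}\label{eq:B}
B_{-1}:=0,\qquad B_0:=h^{-1}\min\{I,\lambda\Lambda^{-1}\},\qquad B_j:=\min\{I,4^jB_0\}.
\end{equation}
They satisfy $B_j\preceq B_{j+1}\preceq4B_j$ for $j\ge0$. Let $J$ be the first index with $B_J=I$. Given anchors $a_0=0,a_1,\dots,a_j\in\R^m$, define
\begin{equation}\label{eq:L}
L_j\xi:=\xi+\sum_{l=0}^j(B_l-B_{l-1})(a_l-\xi).
\end{equation}
The linear part of $L_j$ is $I-B_j$. Hence $\F\circ L_j$ is a strict contraction, and we denote its fixed point by $z_j$. Stage $j$ computes an approximation $a_{j+1}$ of $z_j$. The last map $L_J$ is constant, so one evaluation gives $z_J$. This accumulation of anchors is a matrix form of the recursive regularization of Allen-Zhu \cite{AZ} and Chen and Luo \cite{CL}.

For $0\le j\le J$, set
\begin{equation}\label{eq:param}
r_j:=2\cdot4^{-j}D\sqrt{\lambda/h},\qquad s_j:=\frac{r_j}{16},\qquad h_j:=\max\{1,2^{-j}h\},\qquad P_j:=\frac{2^{13}h_j}{r_j^2}B_j .
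\end{equation}
For a closed convex set $\Omega\subseteq\R^m$ with nonempty interior, define the potential
\begin{equation}\label{eq:Phi}
\Phi_j(\Omega):=\min_{E(c,\Sigma)\subseteq\Omega}\Big\{\|c-a_j\|_{P_j}^2+\tr(P_j\Sigma)-m-\ln\det(P_j\Sigma)\Big\}.
\end{equation}
The terms involving $\Sigma$, together with $-m$, equal $\sum_i\omega(\mu_i(P_j\Sigma))$, where $\omega(\mu):=\mu-1-\ln\mu\ge0$. In the variables $(c,\Sigma^{1/2})$, the problem is strictly convex and has compact sublevel sets, so it has a unique minimizer. The objective is twice the relative entropy of two Gaussians, as in confidence-weighted learning \cite{CDP}.

Each query $k$ is recorded by its stage $j(k)$, a point $c_k$, and the vector $g_k:=c_k-\F(L_{j(k)}c_k)$. It defines the quadratic function
\[
q_k(\xi):=2\ip{g_k}{\xi-c_k}+\|g_k\|^2+\|\xi-c_k\|^2_{B_{j(k)}}.
\]
In stage $j$, the queries made so far determine the sets
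\begin{align}
X_j&:=\big\{\xi:\ \|\xi-a_j\|_{B_j}\le r_j,\ \ q_k(\xi)\le r_{j(k)}^2\text{ if }j(k)<j\big\},\label{eq:X}\\
\Omega&:=\big\{\xi:\ \ip{g_k}{\xi-c_k}\le r_{j(k)}^2\text{ if }j(k)<j,\ \ \ip{g_k}{\xi-c_k}\le0\text{ if }j(k)=j\big\}.\label{eq:Omega}
\end{align}

\begin{algorithm}[H]
\caption{Matrix-anchored ellipsoid algorithm for \eqref{eq:problem}}\label{alg}
\textbf{Input:} $\M$, $D>0$, $\lambda>0$ and $h\ge1$. Set $a_0=0$.

\textbf{For} $j=0,\dots,J-1$:
\begin{enumerate}
\item Form $\Omega$ by \eqref{eq:Omega}, and let $(c,\Sigma)$ be the minimizer in \eqref{eq:Phi}.
\item Make a new query $k$ with $j(k)=j$, $c_k=c$ and $g_k=c-\F(L_jc)$.
\item Let $p$ minimize $\max_{k:\,j(k)=j}q_k$ over $X_j$, and let $\nu$ be the minimum value.
\item If $\nu<-s_j^2$, return to Step 1. Otherwise set $a_{j+1}=p$ and end the stage.
\end{enumerate}
\textbf{Output:} the pair $(y,v)$ given by \eqref{eq:lift}, where $u$ is the constant value of $L_J$.
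\end{algorithm}

Step 2 and the output step each use one evaluation of $\JM$. When a stage ends, its cuts are relaxed by $r_j^2$ and kept. This will ensure that the large eigenvalues of $\M$ are paid for only once.

\section{Complexity analysis}\label{sec:analysis}

\subsection{The residual bound}

Fix $\A\in\mathfrak A(\M,D)$. We begin with the inequality behind all the cuts.

\begin{lemma}[Cut inequality]\label{lem:cut}
Let $c,u\in\R^m$, $g:=c-\F(L_jc)$ and $\xi:=\F u$. Then
\[
2\ip g{\xi-c}+\|g\|^2+\|\xi-c\|_{B_j}^2\le\|u-L_j\xi\|^2_{B_j^{-1}} .
\]
\end{lemma}
\begin{proof}
Put $w:=u-L_j\xi$, so that $u-L_jc=(I-B_j)(\xi-c)+B_j(B_j^{-1}w)$. By the nonexpansivity of $\F$ and the convexity of the square in each coordinate,
\[
\|\xi-c+g\|^2=\|\F u-\F(L_jc)\|^2\le\|u-L_jc\|^2\le\|\xi-c\|^2_{I-B_j}+\|w\|^2_{B_j^{-1}}.
\]
Expanding the left-hand side gives the claim.
\end{proof}

\begin{lemma}[Tracking property]\label{lem:track}
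Let $0\le j\le J$, and suppose that stages $0,\dots,j-1$ have been completed. Then $z_j\in X_j$, and $q_k(z_j)\le0$ for every query of stage $j$. Moreover,
\begin{equation}\label{eq:track}
\|z_j-a_i\|_{B_i}\le\tfrac43r_i,\qquad\|L_jz_j-L_iz_j\|_{B_i^{-1}}\le r_i,\qquad0\le i\le j .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$, and first show that
\begin{equation}\label{eq:ball}
\|z_j-a_j\|_{B_j}\le r_j .
\end{equation}
For $j=0$, apply Lemma \ref{lem:cut} with $c=z_0$ and $u=u^*$. Then $g=0$, and we get $\|u^*-z_0\|_{B_0}\le\|u^*\|_{B_0}$. Since $B_0\preceq(\lambda/h)\Lambda^{-1}$, we have $\|u^*\|_{B_0}\le r_0/2$, and \eqref{eq:ball} follows.

Let $j\ge1$. The function minimized in the last Step 3 of stage $j-1$ is $\|\cdot\|^2_{B_{j-1}}$ plus a convex function. By the induction hypothesis, it is nonpositive at the point $z_{j-1}$ of the convex set $X_{j-1}$. Strong convexity gives $\|z_{j-1}-a_j\|^2_{B_{j-1}}\le-\nu\le s_{j-1}^2$, and hence $\|z_{j-1}-a_j\|_{B_j}\le2s_{j-1}=r_j/2$. Lemma \ref{lem:cut} with $c=z_j$ and $u=L_{j-1}z_{j-1}$ gives
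\[
\|z_{j-1}-z_j\|_{B_j}\le\|(B_j-B_{j-1})(z_{j-1}-a_j)\|_{B_j^{-1}}\le\|z_{j-1}-a_j\|_{B_j}\le r_j/2 .
\]
These two estimates prove \eqref{eq:ball}.

For $l<j$ we have $a_{l+1}\in X_l$, so $\|a_{l+1}-a_l\|_{B_l}\le r_l$. As the matrices $B_l$ increase, $\|z_j-a_i\|_{B_i}\le\sum_{l=i}^jr_l\le\frac43r_i$. For $l>i$ we have $B_i^{-1}\preceq4^{l-i}B_l^{-1}$ and $0\preceq B_l-B_{l-1}\preceq\frac34B_l$. All these matrices are diagonal, so \eqref{eq:L} yields
\[
\|L_jz_j-L_iz_j\|_{B_i^{-1}}\le\sum_{l=i+1}^j2^{l-i}\cdot\tfrac34\|z_j-a_l\|_{B_l}\le\sum_{l=i+1}^j2^{l-i}r_l\le r_i .
\]
This proves \eqref{eq:track}. Finally, let $k$ be a query of stage $i\le j$. Lemma \ref{lem:cut} at level $i$, with $c=c_k$ and $u=L_jz_j$, gives $q_k(z_j)\le\|L_jz_j-L_iz_j\|^2_{B_i^{-1}}$. The right-hand side is at most $r_i^2$, and it vanishes if $i=j$.
\end{proof}

The next lemma shows that $\Omega$ always contains a ball whose radius depends only on the stage.

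\begin{lemma}[Margin property]\label{lem:margin}
Whenever Step 1 of stage $j$ is reached, there is $p\in X_j$ such that all recorded queries satisfy
\begin{equation}\label{eq:margin}
\ip{g_k}{p-c_k}+\tfrac12s_j\|g_k\|\le
\begin{cases}r_{j(k)}^2,&j(k)<j,\\[2pt]-\tfrac38s_j^2,&j(k)=j.\end{cases}
\end{equation}
In particular, $\Omega$ contains the ball with center $p$ and radius $s_j/2$. The same holds for $j=J$ once all stages have been completed.
\end{lemma}
\begin{proof}
If stage $j$ has no query yet, take $p=z_j$, which lies in $X_j$ by Lemma \ref{lem:track}. Otherwise take the point from the preceding Step 3. In both cases $q_k(p)\le r_{j(k)}^2$ if $j(k)<j$, and $q_k(p)\le-s_j^2$ if $j(k)=j$. Since $\frac12s_j\|g_k\|\le\frac12\|g_k\|^2+\frac18s_j^2$, the left-hand side of \eqref{eq:margin} is at most $\frac12q_k(p)+\frac18s_j^2$.
\end{proof}

Each central cut raises the potential by an amount independent of the dimension. The proof adapts the classical interpolation between two inscribed ellipsoids \cite{TKE} to the objective in \eqref{eq:Phi}.

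\begin{lemma}[Progress property]\label{lem:progress}
Let $(c,\Sigma)$ attain $\Phi_j(\Omega)$, let $g\ne0$, and put $\Omega':=\{\xi\in\Omega:\ip g{\xi-c}\le0\}$. Then $\Phi_j(\Omega')\ge\Phi_j(\Omega)+\frac16$.
\end{lemma}
\begin{proof}
The set $\Omega'$ has nonempty interior, because $c$ is interior to $\Omega$. Let $(c',\Sigma')$ attain $\Phi_j(\Omega')$. Write $\Sigma=WW^*$ and $\Sigma'=W\Delta^2W^*$ with $\Delta\succ0$ diagonal. Put
\[
G:=W\Delta W^*,\qquad Y:=\Sigma+\Sigma'-2G=W(I-\Delta)^2W^*\succeq0,\qquad b:=c-c'.
\]
Then $(\det G)^2=\det\Sigma\det\Sigma'$, and the Cauchy--Schwarz inequality gives $\|\eta\|_G^2\le\|\eta\|_\Sigma\|\eta\|_{\Sigma'}$ for all $\eta$. Define $\bar c:=\frac12(c+c')$ and $\bar\Sigma:=G+\frac18(Y+bb^*)$.

We claim that $E(\bar c,\bar\Sigma)\subseteq\Omega$. Fix $\eta$ such that $\gamma:=\sup_{\xi\in\Omega}\ip\eta{\xi-\bar c}$ is finite. Let $\alpha:=\|\eta\|_\Sigma$, $\alpha':=\|\eta\|_{\Sigma'}$ and $\tau:=\frac12\ip\eta b$. Both ellipsoids lie in $\Omega$, so $\gamma-\tau\ge\alpha$ and $\gamma+\tau\ge\alpha'$. Their product and their sum give
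\[
\gamma^2\ge\|\eta\|_G^2+\tfrac14\ip\eta b^2,\qquad
\gamma^2\ge\tfrac14(\alpha+\alpha')^2\ge\|\eta\|_G^2+\tfrac14\|\eta\|_Y^2,
\]
and $\gamma\ge0$. Averaging yields $\gamma\ge\|\eta\|_{\bar\Sigma}$, which proves the claim.

Next, $\bar\Sigma\preceq\frac12(\Sigma+\Sigma')+\frac14bb^*$, and
\[
\|\bar c-a_j\|_{P_j}^2=\tfrac12\|c-a_j\|_{P_j}^2+\tfrac12\|c'-a_j\|_{P_j}^2-\tfrac14\|b\|_{P_j}^2.
\]
Inserting $(\bar c,\bar\Sigma)$ into \eqref{eq:Phi}, we obtain
\[
\Phi_j(\Omega)\le\tfrac12\Phi_j(\Omega)+\tfrac12\Phi_j(\Omega')-\ln\frac{\det\bar\Sigma}{\det G}.
\]
Now let $\alpha:=\|g\|_\Sigma$ and $\alpha':=\|g\|_{\Sigma'}$. The inclusion $E(c',\Sigma')\subseteq\Omega'$ gives $\ip gb\ge\alpha'$, and we also have $\|g\|_Y^2\ge(\alpha-\alpha')^2$. All eigenvalues of $G^{-1}\bar\Sigma$ are at least $1$, so
\[
\frac{\det\bar\Sigma}{\det G}\ge\frac{\|g\|^2_{\bar\Sigma}}{\|g\|_G^2}\ge1+\frac{(\alpha-\alpha')^2+\alpha'^2}{8\alpha\alpha'}\ge1+\frac{2\sqrt2-2}8>1.1 .
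\]
The result follows from $2\ln1.1>\frac16$.
\end{proof}

\begin{proposition}[Residual bound]\label{prop:residual}
Algorithm \ref{alg} is well defined and terminates. Its output satisfies $v\in\A y$ and $\|v\|\le\frac73\lambda D/h$.
\end{proposition}
\begin{proof}
Lemmas \ref{lem:track} and \ref{lem:margin} show that Steps 1 and 3 are well defined. By Lemma \ref{lem:margin} and the boundedness of $X_j$, the value $\Phi_j(\Omega)$ stays bounded during stage $j$. If $g_k=0$, then $q_k\ge0$ and the stage ends. Thus every query that does not end the stage raises $\Phi_j(\Omega)$ by at least $\frac16$, and each stage is finite.

The final input is $u=L_Jz_J$, and $\F u=z_J$. Hence $u-\F u=(L_Jz_J-L_0z_J)+B_0(a_0-z_J)$, and \eqref{eq:track} gives $\|u-\F u\|_{B_0^{-1}}\le\frac73r_0$. Since $\Lambda\preceq(\lambda/h)B_0^{-1}$, Proposition \ref{prop:reduce} yields $\|v\|\le\frac12\sqrt{\lambda/h}\cdot\frac73r_0=\frac73\lambda D/h$.
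\end{proof}

\subsection{The number of evaluations}

Suppose that $E(c,\Sigma)\subseteq\Omega$. Truncating the eigenvalues of $P_j^{1/2}\Sigma P_j^{1/2}$ at $1$ gives a smaller ellipsoid, and $\omega(\mu)\le-\ln\mu$ for $\mu\le1$. Therefore
\begin{equation}\label{eq:trunc}
\Phi_j(\Omega)\le\|c-a_j\|_{P_j}^2+\sum_{i=1}^m\ln^+\frac1{\mu_i(P_j\Sigma)} .
\end{equation}
We also record three consequences of \eqref{eq:B} and \eqref{eq:param}:
\begin{equation}\label{eq:P}
P_j\preceq P_{j+1}\preceq64P_j,\qquad(s_j/4)^2P_j=2h_jB_j,\qquad\|\xi-a_j\|_{P_j}^2\le2^{13}h_j\quad(\xi\in X_j).
\end{equation}

Let $\Omega_j^{\rm first}$ and $\Omega_j^{\rm last}$ be the sets formed in the first and last executions of Step 1 in stage $j$. In particular, $\Omega_j^{\rm last}$ omits the final cut of that stage. Let $\Omega_J^{\rm first}$ be the set \eqref{eq:Omega} with $j=J$. The next lemma shows that little of the potential is lost between stages, although the target point and the metric both change.

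\begin{lemma}[Carry-over property]\label{lem:carry}
Let $0\le j<J$ and $d_j:=\#\{i:\lambda_i>2^{j+1}\lambda\}$. Then
\[
\Phi_j(\Omega_j^{\rm last})\le\Phi_{j+1}(\Omega_{j+1}^{\rm first})+2^{14}h_j+20d_j .
\]
\end{lemma}
\begin{proof}
Let $(c',\Sigma')$ attain $\Phi_{j+1}(\Omega_{j+1}^{\rm first})$, and let $p$ be the point of Lemma \ref{lem:margin} for $\Omega_j^{\rm last}$. With $\theta:=2^{-10}$, put
\[
c:=\theta c'+(1-\theta)p,\qquad\Sigma:=\theta^2\Sigma'+(s_j/4)^2I .
\]
For each cut $k$ of $\Omega_j^{\rm last}$,
\[
\ip{g_k}{c-c_k}+\|g_k\|_\Sigma\le\theta\big[\ip{g_k}{c'-c_k}+\|g_k\|_{\Sigma'}\big]+(1-\theta)\big[\ip{g_k}{p-c_k}+\tfrac12s_j\|g_k\|\big].
\]
The first bracket is at most $r_{j(k)}^2$, because $E(c',\Sigma')\subseteq\Omega_{j+1}^{\rm first}$. By \eqref{eq:margin}, the right-hand side is at most $r_{j(k)}^2$ if $j(k)<j$. If $j(k)=j$, it is at most $\frac14s_j^2-\frac38(1-\theta)s_j^2\le0$. Thus $E(c,\Sigma)\subseteq\Omega_j^{\rm last}$, and it remains to estimate the two terms in \eqref{eq:trunc}.

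The point $\theta a_{j+1}+(1-\theta)p$ lies in $X_j$, and it differs from $c$ by $\theta(c'-a_{j+1})$. By \eqref{eq:P},
\[
\|c-a_j\|_{P_j}^2\le2\theta^2\|c'-a_{j+1}\|^2_{P_j}+2^{14}h_j\le\|c'-a_{j+1}\|^2_{P_{j+1}}+2^{14}h_j .
\]

The $i$th diagonal entry of $2h_jB_j$ is at least $\min\{2,2^{j+1}\lambda/\lambda_i\}$, so at most $d_j$ entries are below $1$. Since $\Sigma\succeq(s_j/4)^2I$, we have $\mu_i(P_j\Sigma)\ge1$ for $i>d_j$. Since $\Sigma\succeq\theta^2\Sigma'$ and $P_j\succeq P_{j+1}/64$, we also have $\mu_i(P_j\Sigma)\ge2^{-26}\mu_i'$, where $\mu_i':=\mu_i(P_{j+1}\Sigma')$. Using $\ln^+(1/\mu)\le1+\omega(\mu)$ and $\omega\ge0$, we get
\[
\sum_{i=1}^m\ln^+\frac1{\mu_i(P_j\Sigma)}\le\sum_{i=1}^{d_j}\big(26\ln2+1+\omega(\mu_i')\big)\le20d_j+\sum_{i=1}^m\omega(\mu_i').
\]
Adding the two estimates proves the lemma.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\A\in\mathfrak A(\M,D)$, $\lambda>0$ and $h\ge1$. Algorithm \ref{alg} uses at most $2^{19}\big(h+H_\M(\lambda)\big)$ evaluations of $\JM$, and returns $v\in\A y$ with $\|v\|\le\frac73\lambda D/h$.
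\end{theorem}
\begin{proof}
The residual bound is Proposition \ref{prop:residual}. Write $H:=H_\M(\lambda)$, and let $N_j$ be the number of queries in stage $j$. Lemmas \ref{lem:progress} and \ref{lem:carry} give
\[
\frac{N_j-1}6\le\Phi_{j+1}(\Omega_{j+1}^{\rm first})-\Phi_j(\Omega_j^{\rm first})+2^{14}h_j+20d_j,\qquad 0\le j<J .
\]
We have $\Phi_0\ge0$. By Lemma \ref{lem:margin}, $\Omega_J^{\rm first}$ contains a ball of radius $s_J/4$ centered in $X_J$. Since $2h_JB_J\succeq I$, \eqref{eq:trunc} and \eqref{eq:P} give $\Phi_J(\Omega_J^{\rm first})\le2^{13}h_J$. Furthermore,
\[
\sum_{j\ge0}d_j\le H,\qquad\sum_{j=0}^Jh_j\le2h+J,\qquad J\le1+\log_4h+\tfrac12\log_2^+\frac{\lambda_1}\lambda\le h+\tfrac12H .
\]
Summing over the stages and counting the output step, we bound the number of evaluations by
\[
1+J+6\cdot2^{14}(2h+J)+120H\le2^{19}(h+H).\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

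The usual lower bounds hide a hard operator by a rotation. A general $\M$ has no rotational symmetry, so we hide only signs, as in the coordinatewise bisection of Nemirovski and Yudin \cite{NY}. The cuts are turned into a cocoercive map by the increments of a running maximum.

\begin{lemma}[Running-maximum operator]\label{lem:max}
Let $\varphi_1,\dots,\varphi_L$ be affine functions on $\R^m$ with $\sum_l\nabla\varphi_l\nabla\varphi_l^*\preceq\frac12I$. Define $\pi_0:=0$ and
\[
\pi_l:=\max\{\pi_{l-1},\varphi_l\},\qquad\theta_l:=\pi_l-\pi_{l-1},\qquad Ru:=\sum_{l=1}^L\theta_l(u)\nabla\varphi_l .
\]
Then $\ip{Ru-Ru'}{u-u'}\ge\|Ru-Ru'\|^2$ for all $u,u'$. If $\pi_L(u^*)=0$, then $Ru^*=0$ and $\ip{Ru}{u-u^*}\ge\frac12\pi_L(u)^2$ for all $u$.
\end{lemma}
\begin{proof}
Let $\delta$ denote the difference between the values at $u$ and at $u'$. We have $\theta_l=\max\{\varphi_l-\pi_{l-1},0\}$, and the positive part is firmly nonexpansive. Thus $\delta\theta_l\,(\delta\varphi_l-\delta\pi_{l-1})\ge(\delta\theta_l)^2$. Since $\delta\pi_l=\sum_{i\le l}\delta\theta_i$,
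\[
\ip{\delta R}{u-u'}=\sum_l\delta\theta_l\,\delta\varphi_l\ge\sum_l\delta\theta_l\,\delta\pi_l=\tfrac12(\delta\pi_L)^2+\tfrac12\sum_l(\delta\theta_l)^2\ge\|\delta R\|^2 .
\]
If $\pi_L(u^*)=0$, then $\theta_l(u^*)=0$ and $\varphi_l(u^*)\le0$ for all $l$. Also $\varphi_l(u)=\pi_l(u)$ whenever $\theta_l(u)>0$. Hence $\ip{Ru}{u-u^*}\ge\sum_l\theta_l(u)\pi_l(u)\ge\frac12\pi_L(u)^2$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $N\ge1$,
\[
\Res_N(\M,D)\ge\frac{e_{8N}(\M)\,D}{576\,N}.
\]
The bound remains valid on the subclass where $(\M+\A)^{-1}$ is Lipschitz continuous.
\end{theorem}
\begin{proof}
\emph{The operator.} Given $R$ as in Lemma \ref{lem:max}, define $\A$ by its graph,
\begin{equation}\label{eq:graph}
\big\{\big(U\Lambda^{-1/2}(u-Ru)+w,\ U\Lambda^{1/2}Ru+w\big):\ u\in\R^m,\ w\in\ker\M\big\}.
\end{equation}
By Minty's theorem, $\{(u-Ru,Ru):u\in\R^m\}$ is a maximally monotone graph. The operator $\A$ arises from it by an invertible congruence and a product with the identity on $\ker\M$, so $\A$ is maximally monotone. A pair $(y,v)$ in \eqref{eq:graph} satisfies $\M y+v=\Cc u+w$. Hence $(\M+\A)^{-1}$ is everywhere defined and Lipschitz, and
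\[
\JM x=U\Lambda^{-1/2}(u-Ru),\qquad u=\Cc^*x.
\]
It therefore suffices to supply $Ru$ at each query $u=\Cc^*x$.

\emph{The resisting oracle.} Put $\lambda:=e_{8N}(\M)$ and $d:=\min\{N+1,\#\{i:\lambda_i>\lambda\}\}\ge1$. Give each coordinate $i\le d$ a budget of
\[
n_i:=1+\big\lfloor\tfrac18\log_2(\lambda_i/\lambda)\big\rfloor
\]
moves. We have $\sum_{i\le d}n_i\ge N+1$. This is clear if $d=N+1$, and otherwise the sum exceeds $H_\M(\lambda)/8=N$.

Coordinate $i$ carries a center $\zeta_i$, a slope $\alpha_i$ and a step $b_i$. Their initial values are $0$, $\frac14$ and $b_i^0:=\frac34D\sqrt{\lambda_i/d}$. Let
\[
V_i(\tau):=\alpha_i\big(|\tau-\zeta_i|+\tfrac12b_i\big),\qquad\tau\in\R.
\]
The list of affine functions is initially empty. On receiving a query $\bar u$, the oracle acts as follows.
\begin{enumerate}
\item[(a)] Among the coordinates with remaining budget, it chooses $i$ maximizing $V_i(\bar u_i)$.
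\item[(b)] It moves $\zeta_i$ by the distance $b_i$ away from $\bar u_i$, in either direction if $\zeta_i=\bar u_i$.
\item[(c)] With the new center, it appends the two functions $u\mapsto\alpha_i\big(\pm(u_i-\zeta_i)-\frac12b_i\big)$.
\item[(d)] It divides $\alpha_i$ and $b_i$ by $4$, and answers with $R\bar u$ for the current list.
\end{enumerate}
We may assume that the method makes exactly $N$ queries. After it returns $y$, we process $\Cc^*y$ as one more query. Let $R$ and $\pi:=\pi_L$ come from the final list. The matrix $\sum_l\nabla\varphi_l\nabla\varphi_l^*$ is diagonal with entries at most $2\sum_{l\ge1}16^{-l}<\frac12$, so Lemma \ref{lem:max} applies.

\emph{Consistency.} Consider one move, and let $V_i$ refer to the state before it. Both appended functions are at most $V_i(u_i)$ at every $u$, and one of them equals $V_i(\bar u_i)$ at $\bar u$. In terms of the old state, the updated function satisfies
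\[
V_i^{\rm new}(\tau)\le\tfrac14\alpha_i\big(|\tau-\zeta_i|+\tfrac98b_i\big)\le V_i(\tau).
\]
Thus all the functions $V_i$ decrease with time. By the choice in (a), no function appended later exceeds $V_i(\bar u_i)$ at $\bar u$. All later increments $\theta_l(\bar u)$ therefore vanish, and every answer agrees with the final $R$.

\emph{The solution.} Let $u^*$ consist of the final centers, with $u_i^*=0$ for $i>d$. After a move of length $b_i$, the center travels at most $b_i/3$ further. Hence all appended functions are negative at $u^*$, so $\pi(u^*)=0$ and $Ru^*=0$. Also $|u_i^*|\le\frac43b_i^0=D\sqrt{\lambda_i/d}$ for $i\le d$. Thus $U\Lambda^{-1/2}u^*$ is a zero of $\A$ of norm at most $D$.

\emph{The residual.} At any move of coordinate $i$,
\[
\alpha_ib_i\ge\tfrac14b_i^0\,16^{-(n_i-1)}\ge\tfrac14b_i^0\sqrt{\lambda/\lambda_i}=\tfrac3{16}D\sqrt{\lambda/d}.
\]
Since $V_i\ge\frac12\alpha_ib_i$, the last move gives $\pi(\Cc^*y)\ge\frac3{32}D\sqrt{\lambda/d}$. Let $v\in\A y$. By \eqref{eq:graph}, there is $u$ with $\Cc^*y=u-Ru$ and $\|v\|\ge\|Ru\|_\Lambda$. The function $\pi$ is $\frac14$-Lipschitz and $\|Ru\|\le\frac14\pi(u)$. So $\pi(\Cc^*y)\le\frac{17}{16}\pi(u)$, and
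\begin{equation}\label{eq:pi}
\pi(u)\ge\tfrac1{12}D\sqrt{\lambda/d}.
\end{equation}
Let $\mathcal I$ be the set of coordinates that were moved. The vector $Ru$ is supported on $\mathcal I$. For $i\in\mathcal I$, the first pair of functions appended for $i$ gives $|u_i-u_i^*|\le4\pi(u)+\frac12b_i^0+\frac13b_i^0$. With \eqref{eq:pi}, this yields
\[
\Big(\sum_{i\in\mathcal I}\frac{(u_i-u_i^*)^2}{\lambda_i}\Big)^{1/2}\le4\pi(u)\sqrt{d/\lambda}+\tfrac58D\le12\,\pi(u)\sqrt{d/\lambda}.
\]
By Lemma \ref{lem:max} and the Cauchy--Schwarz inequality, $\frac12\pi(u)^2\le12\,\pi(u)\sqrt{d/\lambda}\,\|Ru\|_\Lambda$. Using \eqref{eq:pi} again and $d\le2N$, we conclude that $\|v\|\ge\lambda D/(288d)\ge\lambda D/(576N)$.
\end{proof}

\subsection{The optimal rate}

The two bounds answer the question of the introduction.

\begin{theorem}[Optimal residual and complexity]\label{thm:main}
Let $\M\ne0$ be positive semidefinite, and let $D>0$.
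\begin{itemize}
\item[(i)] For every $N\ge1$, with $t:=2^{-20}N$,
\[
\frac D{72}\cdot\frac{e_{8N}(\M)}{8N}\le\Res_N(\M,D)\le\frac{7D}3\cdot\frac{e_t(\M)}t .
\]
The method attaining the upper bound also returns a vector $v\in\A y$ that certifies it.
\item[(ii)] For $\epsilon>0$, let $N_\epsilon$ be the least $N\ge1$ with $\Res_N(\M,D)\le\epsilon$, and put
\[
\mathcal N:=\min_{\lambda>0}\Big\{\frac{\lambda D}\epsilon+\sum_{i=1}^m\log_2^+\frac{\lambda_i}\lambda\Big\}.
\]
Then $\max\{1,\mathcal N/584\}\le N_\epsilon\le2^{21}(1+\mathcal N)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Statement (i).} The lower bound is Theorem \ref{thm:lower}. If $t\ge1$, apply Theorem \ref{thm:upper} with $h=t$ and $\lambda=e_t(\M)$. By \eqref{eq:He}, at most $2^{19}\cdot2t=N$ evaluations are used. If $t<1$, use one evaluation at $u=0$. Since $\|\F0\|\le2\|u^*\|\le2\sqrt{\lambda_1}D$, it gives $\|v\|\le\lambda_1D\le2e_t(\M)D$, which suffices.

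\emph{Statement (ii).} For the upper bound, apply Theorem \ref{thm:upper} with a minimizing $\lambda$ and $h=\max\{1,7\lambda D/(3\epsilon)\}$. For the lower bound, take $\lambda=e_{8N_\epsilon}(\M)$. Then $H_\M(\lambda)=8N_\epsilon$, and Theorem \ref{thm:lower} gives $\lambda D/\epsilon\le576N_\epsilon$.
\end{proof}

The choice $\lambda=\lambda_1$ in $\mathcal N$ gives the cost of the Halpern scheme. The choice $\lambda=\epsilon/D$ gives a cutting-plane bound. The next corollary shows that intermediate thresholds can improve on both by a polynomial factor.

\begin{corollary}\label{cor:rates}
\begin{itemize}
\item[(i)] For $0\le d<m$, we have $N_\epsilon=\mathcal O\big(1+\lambda_{d+1}D/\epsilon+d\log(\lambda_1/\lambda_{d+1})\big)$.
\item[(ii)] For $p>0$, we have $\Res_N(\M,D)\le C_p(\tr\M^p)^{1/p}D/N^{1+1/p}$, where $C_p$ depends only on $p$. In particular, $\Res_N(\M,D)=\mathcal O(D\tr\M/N^2)$.
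\item[(iii)] If $\lambda_i\le i^{-a}$ for all $i$, where $a>0$, then $e_t(\M)\le(a/(t\ln2))^a$ and $\Res_N(\M,D)=\mathcal O(DN^{-1-a})$. If $\lambda_i=i^{-a}$, then $\Res_N(\M,D)=\Theta(DN^{-1-a})$ for $N\le m$. The constants depend only on $a$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $\lambda=\lambda_{d+1}$. For (ii), the inequality $\log_2^+\tau\le\tau^p/p$ and \eqref{eq:He} give $e_t(\M)^p\le\tr\M^p/(pt)$. For (iii), $d!\ge(d/\mathrm e)^d$ gives $e_t(\M)\le\sup_{d>0}2^{-t/d}(\mathrm e/d)^a=(a/(t\ln2))^a$. If $N\le m$, the choice $d=N$ in \eqref{eq:entropy} gives $e_{8N}(\M)\ge2^{-8}\lambda_N$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}[Unknown distance]
If a target $\epsilon$ is given, $D$ need not be known. For $t=1,2,4,\dots$, run Algorithm \ref{alg} with $h=t$, $\lambda=e_t(\M)$ and the trial distance $3\epsilon t/(7e_t(\M))$. Abandon a run if a subproblem is infeasible or if it needs more than $2^{20}t$ evaluations. Stop when a run returns $\|v\|\le\epsilon$. By \eqref{eq:He}, the trial distance is at least $D$ once $t\ge\frac73\mathcal N$. The total cost is therefore $\mathcal O(1+\mathcal N)$.
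\end{remark}

\section{Applications}\label{sec:app}

In splitting methods, $\M$ contains a penalty parameter $\sigma$. Bound \eqref{eq:known} suggests tuning $\sigma$ to the norm of the coupling matrix. We tune it to an entropy number instead. Throughout this section, $t:=2^{-20}N$.

\begin{lemma}\label{lem:sigma}
Let $W\succeq0$ be nonzero, and let $\sigma:=e_t(W)^{-1/2}$. If $\M\preceq\gamma(\sigma W+\sigma^{-1}I)$, then $e_t(\M)\le2\gamma\sqrt{e_t(W)}$.
\end{lemma}
\begin{proof}
The ordered eigenvalues satisfy $\lambda_i(\M)\le(2\gamma/\sigma)\max\{1,\lambda_i(W)/e_t(W)\}$. Hence $H_\M(2\gamma/\sigma)\le H_W(e_t(W))=t$, and \eqref{eq:He} applies.
\end{proof}

\subsection{pADMM}

Consider $\min\{f(y)+g(z):Ay+Bz=c\}$, with $f,g$ closed proper convex and $A\ne0$. Its KKT operator is
\[
\T(y,z,x):=\big(\partial f(y)+A^*x,\ \partial g(z)+B^*x,\ c-Ay-Bz\big).
\]
Let $T_y,T_z\succeq0$ satisfy $T_y+A^*A\succ0$ and $T_z+B^*B\succ0$. A pADMM sweep with penalty $\sigma$ and proximal matrices $\sigma T_z,\sigma T_y$ updates $z$, then $x$, then $y$. By \cite{SYZZ} and \cite[Section 5.1]{YLHLT}, it evaluates $\mathcal J^\M_\T$ for the admissible preconditioner
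\[
\M=\begin{pmatrix}\sigma(A^*A+T_y)&0&A^*\\0&\sigma T_z&0\\A&0&\sigma^{-1}I\end{pmatrix}.
\]

\begin{corollary}\label{cor:admm}
Suppose that a KKT point lies within distance $D$ of the initial point. Let $W:=\diag(A^*A+T_y,T_z,0)$ and $\sigma:=e_t(W)^{-1/2}$. Then $N$ pADMM sweeps, started at adaptively chosen points, suffice to find $w$ with
\[
\dist(0,\T w)\le10D\sqrt{e_t(W)}\big/t .
\]
If $T_y=0$, $T_z=0$ and the $i$th singular value of $A$ is at most $i^{-a}$, the right-hand side is $\mathcal O(DN^{-1-a})$, uniformly in the dimensions, $f$, $g$ and $B$.
\end{corollary}
\begin{proof}
We have $\|(y,z,x)\|_\M^2=\|\sigma^{1/2}Ay+\sigma^{-1/2}x\|^2+\sigma\|y\|^2_{T_y}+\sigma\|z\|_{T_z}^2$. Hence $\M\preceq2(\sigma W+\sigma^{-1}I)$. Combine Lemma \ref{lem:sigma} with Theorem \ref{thm:main}(i). The last claim follows from the bound on $e_t$ in Corollary \ref{cor:rates}(iii), applied to $W$ with exponent $2a$.
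\end{proof}

\subsection{Saddle-point problems}

Consider $\min_y\max_x f(y)+\ip{Ky}x-g^*(x)$, with $f,g$ closed proper convex and $K\ne0$ known. Its KKT operator is $\T=\mathcal B+S$, where $\mathcal B:=\partial f\times\partial g^*$ and $S(y,x):=(K^*x,-Ky)$. Here ordinary Euclidean proximal mappings are enough.

\begin{corollary}\label{cor:saddle}
Suppose that a saddle point lies within distance $D$ of the initial point, and let $\sigma:=e_t(S^*S)^{-1/2}$. Then $N$ evaluations each of $\operatorname{Prox}_{\sigma f}$ and $\operatorname{Prox}_{\sigma g^*}$ suffice to find $w$ with
\[
\dist(0,\T w)\le5D\sqrt{e_t(S^*S)}\big/t .
\]
If the $i$th singular value of $K$ is at most $i^{-a}$, the right-hand side is $\mathcal O(DN^{-1-a})$.
\end{corollary}
\begin{proof}
Let $\M:=\sigma S^*S+\sigma^{-1}I$ and $Q:=\sigma(I-\sigma S)^{-1}$. Since $S$ is skew, the symmetric part of $Q$ is $\M^{-1}$. Thus $Z:=Q-\M^{-1}$ is skew, and $\A:=(\T^{-1}+Z)^{-1}$ is maximally monotone. Its graph is $\{(w+Zv,v):v\in\T w\}$, so it has the same zeros as $\T$.

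Evaluating $\JM$ at $p$ amounts to finding $v\in\T w$ with $p=w+Qv$; the resolvent is then $w+Zv$. After multiplication by $I-\sigma S$, this condition becomes
\[
w=(I+\sigma\mathcal B)^{-1}(I-\sigma S)p,\qquad v=Q^{-1}(p-w).
\]
Each evaluation therefore uses each proximal mapping once. Theorem \ref{thm:main}(i) and Lemma \ref{lem:sigma} with $\gamma=1$ bound the final vector $v\in\T w$. The last claim follows as in Corollary \ref{cor:admm}, because $S^*S=\diag(K^*K,KK^*)$ has each nonzero squared singular value of $K$ twice.
\end{proof}

Corollary \ref{cor:saddle} does not conflict with the $1/N$ lower bounds for first-order methods on bilinear problems \cite{OX}. Those bounds count products with $K$, whereas here $K$ is known and only proximal evaluations are counted.

\section{Conclusions}\label{sec:concl}

We have determined, up to absolute constants, how many preconditioned resolvent evaluations a deterministic method needs to reach a given KKT residual, for every positive semidefinite preconditioner. The answer replaces the spectral norm in the Halpern bound by an entropy number. The eigenvalues below a threshold together cost as much as one Halpern iteration run at that threshold, and each eigenvalue above it adds the logarithm of its ratio to the threshold.

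The lower bound concerns general maximally monotone operators, and we do not claim that the rates of Section \ref{sec:app} are optimal for those structured classes. We also leave open the complexity of randomized methods, the tolerances under which inexact evaluations preserve the rate, and whether the two convex programs in Algorithm \ref{alg} can be replaced by inexpensive updates.

\end{document}
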